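# An analysis of persistency of excitation for the shortest data records

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite impulse response (FIR) model with $m$ inputs and $n$ lags cannot be identified from fewer than $N=mn$ samples. In this paper, we show that after dithering, this minimal number already gives a polynomially conditioned regression matrix, for any input of polynomially bounded amplitude. This follows from a smoothed analysis of square block Toeplitz matrices with arbitrary block sizes. We then bound the curvature $\kappa$ of the least squares cost for every $N\ge mn$. For a single white Gaussian input and $n\le N\le 2n$, the bound is matched by a converse, and

$$\log(1/\kappa)\ \asymp\ \sqrt{\log N\,\cdot\,\log\frac{eN}{N-n+1}} .$$

## 1 Introduction

Persistency of excitation is the basic requirement on an identification experiment, and it is also the hypothesis of the fundamental lemma of data-driven control [15]. For finite data a rank condition is not enough, since error bounds depend on the smallest singular value of a Toeplitz or Hankel matrix formed from the input [3]. An example is the bound of Ha, Welsh, Rojas and Wahlberg [5] for the SPARSEVA estimate. It is stated in terms of a quantile $\kappa_\alpha$ of the curvature of the cost function, which they obtain by simulation.

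For white sub-Gaussian inputs, Djehiche, Mazhar and Rojas [4] proved that the curvature is bounded below once $N\ge Cn\log n$. Shorter records behave differently. For white Gaussian inputs with $N$ proportional to $n$, Onatski and Kargin [7] showed that the curvature is at most $\exp(-c\log^{1/3}n)$. Their lower bounds are polynomial and concern circulant matrices only.

For square matrices the question belongs to smoothed analysis. Independent Gaussian perturbations of all entries make any bounded matrix polynomially conditioned [12], but a Toeplitz matrix of order $N$ has only $2N-1$ entries to perturb. Random scalar Toeplitz matrices are studied in [8]. In the scalar case a polynomial bound can be obtained from the tube estimates of [1] and Rump's theorem [11] that the structured and unstructured distances to singularity coincide. That theorem rests on the symmetry of a scalar Hankel matrix, which is lost as soon as there are two inputs. We know of no earlier polynomial bound for the block case.

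Here we prove three results.

1. Randomly perturbed square block Toeplitz matrices are polynomially conditioned, with exponents that do not depend on the block sizes (Theorem 4.1).
2. For a dithered input, one lower bound on the curvature covers every $N\ge mn$ (Theorem 5.1).
3. For a single white Gaussian input, the exponent in this bound has the right order throughout $n\le N\le2n$ (Theorem 5.2).

The proofs use two known devices: the inversion of Toeplitz matrices by polynomial interpolation [6,14], and an eigenvalue counting induction from the theory of random operators [2]. The division into frequency bands is in the spirit of [7,13].

The paper is organized as follows. Section 2 formulates the problem and Section 3 gives the required definitions. Section 4 treats square matrices, Section 5 treats FIR regression, and Section 6 concludes. The longer proofs are in the Appendix.

### 1.1 Notation

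- $\|\cdot\|$ is the Euclidean or Frobenius norm. For a polynomial it is the norm of the coefficients, which equals the root mean square on the unit circle.
- $s_{\min}$ is the smallest singular value, and $\Omega_P$ is the set of $P$-th roots of unity.
- $C$ and $c$ are positive absolute constants which may change from line to line.
- $\chi^2_\beta(d)$ is the upper $\beta$-quantile of the $\chi^2$ distribution with $d$ degrees of freedom.

## 2 Problem Formulation

Consider the FIR model

$$y_t=\sum_{j=0}^{n-1}u_{t-j}\theta^*_j+e_t,\qquad t=1,\dots,N, \tag{1}$$

where $u_t\in\mathbb R^{1\times m}$ is known for $2-n\le t\le N$, and $\theta^*_j\in\mathbb R^m$. Write (1) as $y=\Phi_N^T\theta^*+e$. The cost $\mathcal L(\theta)=\|y-\Phi_N^T\theta\|^2/(2N)$ has curvature

$$\kappa=\frac{s_{\min}(\Phi_N^T)^2}{2N}.$$

We assume $N\ge mn$ and set

$$k=N-mn+1 .$$

Our goal is to determine how small $\kappa$ is as a function of $k$, down to $k=1$.

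## 3 Definitions and Properties of Block Hankel Matrices

### 3.1 Block Hankel Matrices

For $h=(h_0,\dots,h_{a+b-2})$ with $h_s\in\mathbb C^{p\times m}$, let

$$H=H(h)=(h_{i+j})_{0\le i<a,\ 0\le j<b}.$$

Reversing the block columns gives a block Toeplitz matrix with the same singular values. Thus $\Phi_N^T$ corresponds to $p=1$, $a=N$, $b=n$.

If $pa=mb$, then $\det H(h)$ is not the zero polynomial. Indeed, $H$ is a permutation matrix when the $(l,i)$ entry of $h_s$ is $1$ for $(l-1)a+s=ib-1$ and $0$ otherwise.

### 3.2 Regularity

For invertible $H$, with $m\times p$ inverse blocks $(H^{-1})_{ji}$, define

$$B(z,w)=\sum_{j<b,\ i<a}(H^{-1})_{ji}\,z^jw^i .$$

Let $E_{l'i'}$ be a matrix unit. Moving $h$ in the direction $(\nu^sE_{l'i'})_s$ changes $H$ by a matrix of rank one. Since $d(H^{-1})=-H^{-1}(dH)H^{-1}$, the derivative of the entry $B_{il}(z,w)$ in this direction is

$$-B_{il'}(z,\nu)\,B_{i'l}(\nu,w). \tag{2}$$

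We call $H$ *$K$-regular on $\Omega_P$* if it is invertible and

$$|B_{il'}(z,\nu)|\,|B_{i'l}(\nu,w)|\le K\,|B_{il}(z,w)| \tag{3}$$

for all indices and all $z,\nu,w\in\Omega_P$.

### 3.3 Logarithmic Derivatives

Let $g$ be a real random variable with density at most $1$, and let $F$ be a complex polynomial of degree at most $d$. Then

$$\mathbb P\big(|F'(g)|>K|F(g)|\big)\le 2d^2/K, \tag{4}$$

because the event is empty if $F$ is constant, and otherwise puts $g$ within $d/K$ of a root of $F$.

## 4 Analysis of Square Block Toeplitz Matrices

By (2), regularity is a bound on logarithmic derivatives, and by (4) such bounds usually hold for random data. The following theorem shows that regularity controls the inverse itself.

**Theorem 4.1.** *Let $pa=mb=N$.*

*i. If $H(h)$ is $K$-regular on $\Omega_P$, where $P>a+b$, and $\Gamma\ge\max(N,P,\|h\|)$, then*

$$\|H^{-1}\|\le\Gamma^CK^2 .$$

*ii. Let $h$ be real and random, and suppose that each scalar entry has a conditional density at most $1/\sigma$ given the others. Then, for all $\Lambda\ge1$ and $\varepsilon>0$,*

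$$\mathbb P\big(s_{\min}(H)\le\varepsilon\sigma,\ \|h\|\le\Lambda\sigma\big)\le(2N\Lambda)^C\sqrt\varepsilon .$$

**Proof.** See Appendix A.2. $\square$

**Remark 4.1.** Part ii applies to an arbitrary deterministic sequence plus independent Gaussian or uniform dither. With $p=1$, it shows that a dithered record of the minimal length $(m+1)n-1$ is persistently exciting of order $n$ with an inverse polynomial margin.

## 5 Bounds for FIR Regression

### 5.1 Assumptions

**Assumption 5.1.** The input is $u_t=r_t+\sigma v_t$, where $r$ is deterministic and the entries of $v$ are i.i.d. $\mathcal N(0,1)$.

The size of the reference $r$ is measured by the peak of its periodogram, through

$$\Lambda=2+\frac1{\sigma\sqrt N}\max_{i\le m}\ \sup_{|z|=1}\Big|\sum_{t=2-n}^Nr_t^{(i)}z^t\Big| .$$

### 5.2 Developing the Lower Bound

**Theorem 5.1.** *Under Assumption 5.1, for every $N\ge mn$, with probability at least $1-1/N$,*

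$$\kappa\ \ge\ \kappa_0:=\sigma^2\Lambda^{-C}\exp\Big(-C\sqrt{\log N\cdot\log\frac{emN}{k}}\,\Big). \tag{5}$$

**Proof.** The proof uses Propositions A.1–A.3 of Appendix A.3. Take $\sigma=1$ and put $\ell=\log(emN/k)$.

Theorem 4.1(ii), applied to the first $mn$ rows, and Markov's inequality for $\|v\|^2$ give $\kappa\ge(N\Lambda)^{-C}$ with probability at least $1-1/N$. This proves (5) if $N$ is bounded, if $\Lambda\ge N$, or if $\ell\ge\frac12\log N$. Assume that none of these holds.

For a large absolute constant $A$, set

$$q=\Big\lceil\sqrt{\ell^{-1}\log N}\Big\rceil,\quad L=A(q\ell+\log\Lambda),\quad W=\lceil2L\rceil,\quad D=\Big\lfloor\frac{k-1}{21mW}\Big\rfloor .$$

Since $k\ge m\sqrt N$ and $W\le CA\log N$, we have $D\ge2$ for large $N$. The integers $R,b,P$ of Proposition A.3 satisfy

$$R-mb\ge\frac{k-1}D-19mW\ge(m+1)q,\qquad \frac ND\le P\le Ce^\ell L .$$

Extend the record to length $DP$, with zero reference and fresh dither. The coordinates of the dither in the real orthonormal Fourier basis are i.i.d. $\mathcal N(0,1)$. Condition on all of them being at most $\log N$ in modulus. This excludes probability at most $1/(2N)$ and leaves them independent, with densities at most $1$. All Fourier coefficients of $u$ then have norm at most $\mu=\sqrt m(\Lambda+\log N)$.

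Put $\Gamma=2mP\mu$. Since $L\ge A\max(\ell,\sqrt{\log N},\log\Lambda)$, the ratio $(\log\Gamma)/L$ can be made as small as desired by increasing $A$.

Fix one of the $2D$ matrices $H_j$ of Proposition A.3, and suppose that $s_{\min}(H_j)\le e^{-L}$. For large $A$,

$$q\log(4eP/q)\le q\ell+q\log(CL/q)\le L/2 .$$

By Proposition A.2, a fixed square Hankel matrix formed from the same band then has at least $q$ singular values not exceeding $e^{-L/2}$.

Proposition A.1 applies to this square matrix. Each real Fourier coordinate affects at most two frequencies, so it changes the matrix by rank at most two. Conversely, a change at a single frequency is a complex combination of at most two such coordinates, with coefficients at most $\sqrt P$. Hence

$$\mathbb P\big(s_{\min}(H_j)\le e^{-L}\big)\le(\Gamma^Ce^{-L/2})^{q/4}\le e^{-Lq/16}\le N^{-A/16}.$$

A union bound over $j$ and Proposition A.3 now give, with probability at least $1-1/N$,

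$$2\kappa\ge\tfrac18e^{-3L}-Ce^{2L}16^{-W}\ge2e^{-4L}.$$

Finally, $q\ell\le2\sqrt{\ell\log N}$. $\square$

**Remark 5.1.** The theorem covers coloured stationary Gaussian inputs whose spectrum is bounded above and away from zero. Such an input is white noise plus an independent Gaussian reference, for which $\Lambda=O(\sqrt{\log N})$ with high probability.

### 5.3 A Matching Upper Bound

**Theorem 5.2.** *Let $m=1$ and let the $u_t$ be i.i.d. $\mathcal N(0,1)$. For each $\alpha\in(0,1)$ there are $c_\alpha>0$ and $n_\alpha$ such that, for $n\ge n_\alpha$ and $n\le N\le2n$, with probability at least $1-\alpha$,*

$$\kappa\le\exp\Big(-c_\alpha\sqrt{\log N\cdot\log\frac{eN}k}\,\Big).$$

**Proof.** We use Proposition A.4 and its notation, in particular $M=N+n-1$ and $\rho=M/k$.

Adding rows cannot decrease $s_{\min}$. At the cost of changing $c_\alpha$, we may therefore assume that $M$ is even, $N\le2n+1$ and $k\ge n^{1-\gamma}$, where $\gamma>0$ depends only on $\alpha$. Take

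$$t=\big\lfloor c_1\sqrt{\log n/\log(e\rho)}\big\rfloor,$$

where $c_1$ is a small absolute constant. By choosing $\gamma$ small, we make $t$ larger than any required constant, with $2^{-t}\le\alpha/2$.

Let $L=ct\log(e\rho)$ be as in Proposition A.4, put $\delta=\sqrt Me^{-L/2}$, and let $\mathcal A=\{s_{\min}(H)>\delta\}$. It suffices to prove $\mathbb P(\mathcal A)\le\alpha$.

Choose at least $cM/t$ disjoint windows $\mathcal W_j$. Each has the same size $J\le Ct$. Let $\mathcal E_j$ be the event that

- (a) the data outside $\mathcal W_j$ can be completed to an element of $\mathcal A$;
- (b) the conclusion of Proposition A.4 holds for $\mathcal W_j$, with values $\xi^\circ$ and polynomial $x_j$;
- (c) $|\xi-\xi^\circ|\le e^{-L}$ on $\mathcal W_j$.

Conditions (a) and (b) depend only on the data outside $\mathcal W_j$, and $|\xi^\circ|\le1$ on $\mathcal W_j$. Therefore

$$\mathbb P(\mathcal E_j)\ge\big(\mathbb P(\mathcal A)-2^{-t}-1/M\big)e^{-CtL}. \tag{6}$$

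We claim that at most $J$ of these events can occur together. By (a), on any $\mathcal E_j$ the matrix $H$ differs by rank at most $J$ from a matrix with $s_{\min}>\delta$. So $H$ has at most $J$ singular values in $[0,\delta]$.

Suppose that $J+1$ of the events occur. The corresponding polynomials satisfy $|x_j|_\Omega=1$ and $\|Hx_j\|\le2e^{-L}$. Their pairwise inner products on $\Omega$ are at most $2e^{-t}$ in modulus, since the windows are disjoint. Their Gram matrix is thus at least $I/2$. Every $x$ in their span then satisfies

$$\|Hx\|\le3\sqrt{J+1}\,e^{-L}|x|_\Omega\le\delta\|x\|$$

for large $n$. This gives $J+1$ singular values in $[0,\delta]$, a contradiction.

Consequently $\sum_j\mathbb P(\mathcal E_j)\le J$. For small $c_1$ we have $e^{CtL}\le\sqrt n$, and (6) yields

$$\mathbb P(\mathcal A)\le2^{-t}+1/M+Ct^2\sqrt n/M\le\alpha .\qquad\square$$

**Remark 5.2.** Theorems 5.1 and 5.2 give the order of $\log(1/\kappa_\alpha)$ for every fixed quantile. For a Gaussian matrix with independent entries, the corresponding order is $\log(eN/k)$ [10]. The Toeplitz structure replaces this by its geometric mean with $\log N$.

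### 5.4 Application to SPARSEVA

Let $\hat\theta_{NR}$ minimize $\mathcal L$. The SPARSEVA estimate $\hat\theta_{\epsilon_N}$ minimizes a norm subject to $\mathcal L(\theta)\le(1+\epsilon_N)\mathcal L(\hat\theta_{NR})$.

**Corollary 5.1.** *Under Assumption 5.1, let $e\sim\mathcal N(0,\sigma_e^2I)$ be independent of the input. For every norm and every $N\ge mn$, with probability at least $1-1/N-2\beta$,*

$$\|\hat\theta_{\epsilon_N}-\theta^*\|^2\le\frac{\sigma_e^2\big(\chi^2_\beta(mn)+\epsilon_N\chi^2_\beta(N-mn)\big)}{N\kappa_0}.$$

**Proof.** Let $\Pi$ project onto the range of $\Phi_N^T$. Then $\Phi_N^T(\hat\theta_{NR}-\theta^*)=\Pi e$, and the constraint gives $\|\Phi_N^T(\hat\theta_{\epsilon_N}-\hat\theta_{NR})\|^2\le\epsilon_N\|e-\Pi e\|^2$. Combine these with (5). $\square$

## 6 Conclusion

Dithering makes block Toeplitz matrices of any block shape polynomially conditioned, so that FIR inputs are quantitatively exciting from the first sample size at which this is possible. For one white Gaussian input, the logarithm of the curvature is determined up to constants from the square case to the proportional one. We have not determined the exact exponent at $N=mn$, nor proved the converse for several inputs.

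## A Appendix

### A.1 Background knowledge

The first lemma is a classical type of inversion formula [6,14]. We prove the version that we need.

**Lemma A.1.** *Let $H$ be invertible, $M=a+b$, $\omega(z)=z^M-1$ and $U(z)=\sum_sh_sz^{M-1-s}$. There are monic matrix polynomials $Y$ and $Z$ of size $m+p$, of degrees $b$ and $a$, with*

$$YZ=\omega I,\qquad\det Y=\omega^p .$$

*If $X$ consists of the first $m$ rows of $Y$, and $V$ of the last $p$ columns of $Z$, then*

$$(w-z)B(z,w)=X(z)V(w), \tag{A.1}$$

$$Y(\nu)=\begin{bmatrix}I\\U(\nu)\end{bmatrix}X(\nu),\qquad Z(\nu)=V(\nu)\,[-U(\nu),\ I],\qquad\nu\in\Omega_M. \tag{A.2}$$

**Proof.** For a vector polynomial $x$ of degree less than $b$, and $i<a$, the coefficient of $z^{M-1-i}$ in $Ux\bmod\omega$ is $(Hx)_i$. Hence $(x,x')\mapsto Ux-x'\bmod\omega$ is a bijection from pairs of degree less than $b$ onto $\mathbb C^p[z]/\omega$. So there is a monic $Y$ of degree $b$ with $[U,-I]Y=\omega T$ for some polynomial $T$. Thus

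$$Y=\begin{bmatrix}I&0\\U&-\omega I\end{bmatrix}G,\qquad G=\begin{bmatrix}X\\T\end{bmatrix}.$$

The polynomial $\det Y$ is monic of degree $(m+p)b=pM$ and is divisible by $\omega^p$. It therefore equals $\omega^p$, and $G^{-1}$ is a polynomial. Hence

$$Z=\omega Y^{-1}=G^{-1}\begin{bmatrix}\omega I&0\\U&-I\end{bmatrix}$$

is a monic polynomial of degree $a$. These formulas give (A.2) and $TV=-I$.

For $w\in\Omega_M$, the function $Y(z)V(w)/(w-z)$ is a polynomial in $z$ of degree less than $b$. Its image under $[U,-I]$ is congruent modulo $\omega$ to

$$\frac{\omega(z)}{z-w}I=\sum_{i<M}w^iz^{M-1-i}I .$$

So $H$ maps the coefficients of $X(z)V(w)/(w-z)$ to $(w^iI)_{i<a}$. This is (A.1) for $w\in\Omega_M$. Both sides have degree at most $a<M$ in $w$, so it holds for all $w$. $\square$

**Lemma A.2** (after [9]). *If the finite products of a family of $d\times d$ matrices form a bounded set, there is a matrix $g$ with $\det g=1$ such that $\|g^{-1}Fg\|_{\rm op}\le\sqrt d$ for every $F$ in the family.*

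**Proof.** Each $F$ is a contraction for the norm $v\mapsto\sup_\Pi\|\Pi v\|$, where $\Pi$ runs over all products, including the empty one. By John's theorem this norm is within a factor $\sqrt d$ of a Hilbert norm $\|g^{-1}v\|$. Rescale $g$. $\square$

### A.2 Proof of Theorem 4.1

Write $x\lesssim y$ for $x\le\Gamma^Cy$.

**Part i.** *Step 1: choice of basis.* Consider the matrices $V_l(\nu)X_i(\nu)$, of rank at most one, where $V_l$ is a column of $V$, $X_i$ is a row of $X$, and $\nu\in\Omega_P$. By (A.1), a product of $s\ge2$ of them equals $V_{l_1}(\nu_1)X_{i_s}(\nu_s)$ times the scalar

$$\prod_{j=1}^{s-1}(\nu_{j+1}-\nu_j)B_{i_jl_{j+1}}(\nu_j,\nu_{j+1}).$$

Repeated use of (3) bounds this scalar by $2^{s-1}K^{s-2}|B_{i_1l_s}(\nu_1,\nu_s)|$. So Lemma A.2 applies to the family divided by $2K$.

Replace $Y,X,Z,V$ by $Yg,Xg,g^{-1}Z,g^{-1}V$. All identities of Lemma A.1 persist, and the leading coefficients of $Y$ and $Z$ are now $g$ and $g^{-1}$. We have $\|X\|\|V\|\lesssim K$ on $\Omega_P$. The Kronecker product $X\otimes V$ has degree at most $M<P$, so interpolation gives

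$$\|X(z)\|\,\|V(z)\|\lesssim K,\qquad|z|=1. \tag{A.3}$$

*Step 2: passage to $Y\otimes Z$.* Write

$$Y\otimes Z=\omega\,g\otimes g^{-1}+E, \tag{A.4}$$

where $E$ has degree less than $M$. Let $\lambda=1+\max_{\Omega_M}\|U\|\lesssim1$. By (A.2), $\|Y\|\le\lambda\|X\|$ and $\|Z\|\le\lambda\|V\|$ on $\Omega_M$, where $E=Y\otimes Z$. By (A.3) and interpolation,

$$\eta:=\sup_{|z|=1}\|E(z)\|\lesssim K .$$

*Step 3: the leading coefficient.* Let $\Omega'=\{z:z^M=-1\}$, on which $\omega=-2$. A polynomial of degree less than $M$ has the same sum of squared norms on $\Omega'$ as on $\Omega_M$. Hence there are $z_1,z_2\in\Omega'$ with

$$\|Y(z_1)\|\le\lambda\|X(z_1)\|,\qquad\|Z(z_2)\|\le\lambda\|V(z_2)\|.$$

Let $g_1$ consist of the first $m$ rows of $g$. The rows of (A.4) belonging to $X\otimes Z$, evaluated at $z_2$, give

$$2\|g_1\|\|g^{-1}\|-\eta\le\|X(z_2)\|\|Z(z_2)\|\le\lambda\|X(z_2)\|\|V(z_2)\|\lesssim K .$$

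At $z_1$, (A.4) gives

$$2\|g\|\|g^{-1}\|-\eta\le\lambda\|X(z_1)\|\|Z(z_1)\|\le\lambda\big(2\|g_1\|\|g^{-1}\|+\eta\big)\lesssim K .$$

*Step 4: conclusion.* By (A.4) and Step 3, $\|Y\|\|Y^{-1}\|\lesssim K$ on $\Omega'$. There $|\det Y|=2^p$, so the geometric mean of the singular values of $Y$ lies in $[1,2]$. It follows that $\|Y\|\lesssim K$ and $\|Z\|\lesssim K$ separately on $\Omega'$, and the same bounds hold for their coefficients. By (A.1), each coefficient of $B$ is a sum of at most $M$ coefficients of $X(z)V(w)$. Hence $\|H^{-1}\|\lesssim K^2$.

**Part ii.** Take $\sigma=1$, $P=M+1$ and $\Gamma=3N\Lambda$. By Section 3.1, $H$ is almost surely invertible. Each $B_{il}(z,w)$ is a ratio of two polynomials in $h$ of degree at most $N$.

Apply (4) conditionally to each numerator and to the denominator, in each scalar entry of $h$, for all $z,w\in\Omega_P$. Outside an event of probability $\lesssim1/K_0$, every partial derivative of every $B_{il}(z,w)$ has modulus at most $2K_0|B_{il}(z,w)|$. By (2), $H$ is then $2MK_0$-regular. If also $\|h\|\le\Lambda$, part i gives $\|H^{-1}\|\lesssim K_0^2$. Choose $K_0=\Gamma^{-C}\varepsilon^{-1/2}$. $\square$

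### A.3 Preliminary propositions for Theorems 5.1 and 5.2

**Proposition A.1.** *Let $H(h)$ be square of order at most $\Gamma$, and let $a+b<P\le\Gamma$. Suppose that $h=h^0+\sum_jg_je_j$, with at most $\Gamma$ independent real variables $g_j$ of density at most $1$, and that:*

- *$\|h\|\le\Gamma$ almost surely, and each $H(e_j)$ has rank at most two;*
- *each direction $(\nu^sE_{li})_s$, $\nu\in\Omega_P$, is a complex combination of the $e_j$ with coefficients at most $\Gamma$ in modulus.*

*Then the number $\mathcal K$ of singular values of $H$ in $[0,\delta]$ satisfies $\mathbb P(\mathcal K\ge q)\le(\Gamma^C\delta)^{q/4}$ for every integer $q\ge1$.*

**Proposition A.2.** *Let $H$ be an $R\times mb$ block Hankel matrix with $p=1$ and $R\ge mb+(m+1)q$, where $q\ge1$. The square block Hankel matrix $H'$ with $b+q$ block columns, formed from the first terms of the same sequence, has at least $q+1$ singular values not exceeding $(4e(b+q)/q)^q\,s_{\min}(H)$.*

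For the next statement, let $D\ge2$ and $W\ge C$ be integers, and set

$$R=\lfloor N/D\rfloor-8W-1,\qquad b=\lfloor n/D\rfloor+8W+1,\qquad P=2\lceil2N/D\rceil .$$

Extend the input record to any sequence of period $DP$, with unitary discrete Fourier transform $\hat u$. For $0\le j<2D$, define the band $I_j=jP/2+[-P/2,P/2)$ modulo $DP$, and the sequence

$$\xi^j_s=P^{-1/2}\sum_{f\in I_j}\hat u(f)e^{2\pi ifs/P}.$$

**Proposition A.3.** *Suppose $R\ge mb$ and $\|\hat u(f)\|\le\mu$ for all $f$. There are $R\times mb$ block Hankel matrices $H_j$, formed from a fixed range of consecutive terms of $\xi^j$, such that*

$$2\kappa\ge\frac D{8N}\min_js_{\min}(H_j)^2-C\mu^216^{-W}.$$

The last proposition concerns the white Gaussian case with $m=1$. Let $M=N+n-1$, $\rho=M/k$ and $\Omega=\Omega_M$. Write the entries of the $N\times n$ Hankel matrix as $h_s=M^{-1/2}\sum_{z\in\Omega}\xi(z)z^s$, so that

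$$(H(\xi)x)_i=M^{-1/2}\sum_{z\in\Omega}\xi(z)x(z)z^i .$$

The $\xi(z)$ are standard Gaussian, real at $\pm1$ and complex elsewhere. They are independent apart from the relation $\xi(\bar z)=\overline{\xi(z)}$. Put $|x|_S^2=\sum_{z\in S}|x(z)|^2$. Then $|x|_\Omega=\sqrt M\|x\|$ and $\|H(\xi)x\|\le|\xi x|_\Omega$.

**Proposition A.4.** *There are absolute constants $A,t_0,c$ for which the following holds for all large $n$. Let $M$ be even and $N\le2n+1$. Let $t$ be an integer with*

$$t_0\le t\le\min(k,\sqrt{\log n}),\qquad t\log(e\rho)\ge(\log n)^{1/4},$$

*and put $L=ct\log(e\rho)$. Let $\zeta\in\Omega$ have argument in $[\pi/3,2\pi/3]$, and let the window $\mathcal W$ consist of the points of $\Omega$ within $At$ steps of $\zeta$ or $\bar\zeta$.*

*With probability at least $1-2^{-t}-1/M$, the data outside $\mathcal W$ determine a conjugate symmetric extension $\xi^\circ$, with $|\xi^\circ|\le1$ on $\mathcal W$, and a polynomial $x$ of degree less than $n$, such that*

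$$|x|_\Omega=1,\qquad|x|_{\Omega\setminus\mathcal W}\le e^{-t},\qquad\|H(\xi^\circ)x\|\le e^{-L}.$$

### A.4 Proof of Proposition A.1

The $e_j$ span all data over $\mathbb C$, so $H$ is almost surely invertible. If $\mathcal K\ge1$, Theorem 4.1(i) shows that $H$ is not $K$-regular for $K=\Gamma^{-C}\delta^{-1/2}$. By (2) and the assumption on the directions,

$$|\partial F/\partial g_j|>\Gamma^{-C}\delta^{-1/2}|F| \tag{A.5}$$

for some $j$, where $F$ is either $\det H$ or one of the bordered determinants $B_{il}(z,w)\det H$. There are at most $\Gamma^C$ pairs $(j,F)$. By the rank assumption, $F$ has degree at most two in $g_j$. So by (4), the event (A.5) has conditional probability at most $\Gamma^C\sqrt\delta$ given the other variables.

If $\mathcal K\ge q$, then interlacing gives $\mathcal K\ge q-2$ for every value of $g_j$. The latter event does not depend on $g_j$ and has probability at most $\mathbb P(\mathcal K\ge q-2)$. Summing over $(j,F)$,

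$$\mathbb P(\mathcal K\ge q)\le\Gamma^C\sqrt\delta\ \mathbb P(\mathcal K\ge q-2).$$

Iterating proves the claim. $\square$

### A.5 Proof of Proposition A.2

Let $x$ be a unit vector with $\|Hx\|=s_{\min}(H)$, viewed as a vector polynomial. For a scalar polynomial $w$ of degree at most $q$,

$$(H'(wx))_i=\sum_lw_l(Hx)_{i+l},$$

where $i+l<m(b+q)+q\le R$. Hence $\|H'(wx)\|\le2^q\|w\|s_{\min}(H)$.

It remains to bound $\|wx\|$ from below. Without changing $|w|$ on the unit circle, we may assume $w=w_*\prod_{l=1}^q(z-\eta_l)$ with $|\eta_l|\le1$. Then $\|w\|\le2^q|w_*|$. Put $\epsilon=q/(b+q)$. On $|z|=1+\epsilon$ we have $|w|\ge|w_*|\epsilon^q$. Comparing root mean squares on this circle and on the unit circle gives

$$|w_*|\epsilon^q\le(1+\epsilon)^{b+q}\|wx\|\le e^q\|wx\|.$$

So $\|w\|\le(2e/\epsilon)^q\|wx\|$. The products $wx$ form a space of dimension $q+1$, and the result follows. $\square$

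### A.6 Proof of Proposition A.3

Let $\varphi$ be the probability density on $[-\pi,\pi]$ proportional to

$$\Big(\frac{\sin2D\vartheta}{4D\sin(\vartheta/2)}\Big)^{2W}.$$

This expression is a trigonometric polynomial of degree at most $4DW$. It is at least $1/2$ for $|\vartheta|\le c/(D\sqrt W)$, and at most $(\pi/(4D|\vartheta|))^{2W}$. So the mass $\tau$ of $\varphi$ on $|\vartheta|\ge\pi/(2D)$ is at most $C4^{-W}$.

Let $\psi_j$ be the convolution of $\varphi$ with the indicator of the arc of length $\pi/D$ centred at $j\pi/D$. Then $\psi_j\ge0$ and $\sum_j\psi_j=1$. Each frequency lies in two of the bands $I_j$, and there the remaining $\psi_j$ sum to at most $\tau$. In particular, $1/4\le\sum_j\psi_j^2\le1$.

Let $x$ be a unit parameter vector, and let $x^j$ be $x$ filtered by $\psi_j$. It is supported on $[-4DW,n-1+4DW]$. Let $x^j_{\rm off}$ be its part at frequencies outside $I_j$, and let $\mathcal T=[1+4DW,N-4DW]$. Then

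$$\sum_j\|x^j\|^2\ge\tfrac14,\qquad\sum_j\|x^j_{\rm off}\|^2\le\tau^2,\qquad\sum_j\|u*x^j\|_{\mathcal T}^2\le\|\Phi_N^Tx\|^2. \tag{A.6}$$

The last inequality holds because, on $\mathcal T$, the sequence $u*x^j$ is obtained by filtering the restriction of $u*x$ to $[1,N]$.

Let $u^j$ be the sequence whose transform is the $P$-periodic extension of $\hat u|_{I_j}$. Then

$$\|(u-u^j)*x^j\|\le2\sqrt{DP}\,\mu\,\|x^j_{\rm off}\|.$$

Moreover, $u^j$ vanishes off the multiples of $D$, and $u^j_{Ds}=\sqrt D\,\xi^j_s$. Therefore, for $0\le l<D$,

$$(u^j*x^j)_{Ds+l}=\sqrt D\sum_{i=-4W}^{\lfloor n/D\rfloor+4W}\xi^j_{s-i}\,x^j_{Di+l}.$$

The $R$ values $4W+1\le s\le\lfloor N/D\rfloor-4W-1$ all give $Ds+l\in\mathcal T$. Let $H_j$ be the matrix $(\xi^j_{s-i})$ on these ranges, with its block columns reversed. Summing over $l$,

$$\|u*x^j\|_{\mathcal T}^2\ge\tfrac12D\,s_{\min}(H_j)^2\|x^j\|^2-4DP\mu^2\|x^j_{\rm off}\|^2 .$$

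Sum over $j$, and use (A.6) and $DP\le6N$. $\square$

### A.7 Proof of Proposition A.4

Let $t\Delta(z)$ be the number of steps from $z\in\Omega$ to $\{\zeta,\bar\zeta\}$. For an integer $A\ge20$ and $\beta\ge t\ge2$,

$$\sum_{z\notin\mathcal W}\Delta(z)^{-\beta}\le8A^{1-\beta}. \tag{A.7}$$

The constants in Steps 1–3 and 5 do not depend on $A$, which is chosen large enough for those steps. Except with probability $8A^{1-t}+1/M$,

$$|\xi(z)|\le\min(\Delta(z)^t,\log M)\quad\text{for all }z\notin\mathcal W. \tag{A.8}$$

*Step 1: an exact null vector.* Let $S=\{z:\Delta(z)\le4\}$. It consists of two clusters of $8t+1$ points. Put $d=(M-|S|)/2$ and $\Pi_S(z)=\prod_{z'\in S}(z-z')$. Choose a nonzero $x$ of degree at most $d$ such that

$$\sum_{z\notin\mathcal W}\xi(z)\Pi_S(z)x(z)z^i=0,\qquad0\le i<d.$$

If $x(z_0)=0$ for some $z_0\in S$, then the $d\times d$ Hankel determinant with weights $\xi(z)\Pi_S(z)(z-z_0)$ vanishes. By the Cauchy–Binet formula this determinant is a nonzero polynomial in $\xi$, since $M-|\mathcal W|\ge d$. So, almost surely, no nonzero solution vanishes at a point of $S$. Hence $x$ is unique up to scale. We take it real, with $|x|_\Omega=1$.

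Set $\xi^\circ=\xi$ off $\mathcal W$ and $\xi^\circ=0$ on $\mathcal W\setminus S$. A functional that vanishes on the multiples of $\Pi_S$ is a combination of evaluations on $S$. Hence there are unique values of $\xi^\circ$ on $S$, necessarily conjugate symmetric, for which

$$\sum_{z\in\Omega}\xi^\circ(z)x(z)y(z)=0\quad\text{whenever }\deg y<M-d. \tag{A.9}$$

*Step 2: the null vector has a peak.* Fix $z_0$ in the upper cluster. Put $s=\xi^\circ(z_0)$ and $w=\Pi_S/(z-z_0)$. Treat the $\xi(z)$, $z\notin\mathcal W$, as free complex variables, and differentiate the identity $\sum\xi^\circ wx^2=0$ with $x(z_0)$ held fixed. The term containing the derivative of $x$ vanishes by (A.9). This leaves

$$\frac{\partial s}{\partial\xi(z)}=-\frac{w(z)x(z)^2}{w(z_0)x(z_0)^2}. \tag{A.10}$$

The Hankel determinant of order $d+1$ with weights $\xi^\circ w$ is zero. It is affine in $s$, and the coefficient of $s$ is a nonzero multiple of the determinant in Step 1. So $s$ is a ratio of two polynomials that are affine in each $\xi(z)$. They have degree at most two in each real Gaussian coordinate. By (4) and (A.7), except with probability $CtA^{1-t}$,

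$$|\partial s/\partial\xi(z)|\le\Delta(z)^t|s|\quad\text{for all }z_0\text{ and all }z\notin\mathcal W.$$

The total excluded probability is at most $2^{-t}+1/M$ when $t\ge t_0$.

For $z\notin\mathcal W$ in the closed upper half plane, $|w(z_0)/w(z)|\le(C/\Delta(z))^{8t}$. Indeed, each of the $8t$ factors from the upper cluster contributes at most $C/\Delta(z)$, and each factor from the lower cluster at most $C$. Using (A.10) and $|x(\bar z)|=|x(z)|$,

$$|x(z)|\le C^t\Delta(z)^{-7t/2}\,|s|^{1/2}|x(z_0)|,\qquad z\notin\mathcal W. \tag{A.11}$$

*Step 3: the new values are bounded.* With $J=\lfloor d/(8t)\rfloor$, apply (A.9) to

$$y(z)=\frac{w(z)}{w(z_0)}\Big(\frac1J\sum_{j<J}(z/z_0)^j\Big)^{8t}.$$

We have $|w(z_0)|\ge(4/M)^{8t}((4t)!)^2\ge(ct/M)^{8t}$. Off $\mathcal W$, we have $|w(z)|\le C^t|z-z_0|^{8t}$, and the last factor of $y$ is at most $(Ct/(M|z-z_0|))^{8t}$ in modulus. So $|y|\le C^t$ off $\mathcal W$. By (A.7), (A.8) and (A.11),

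$$|s|\le|s|^{1/2}\,C^t\sum_{z\notin\mathcal W}\Delta(z)^{-5t/2}\le|s|^{1/2}$$

for large $A$. Thus $|\xi^\circ|\le1$ on $\mathcal W$. For large $A$, (A.8) and (A.11) also give

$$|x(z)|\le\Delta(z)^{-3t},\qquad|\xi^\circ(z)x(z)|\le\Delta(z)^{-2t},\qquad z\notin\mathcal W. \tag{A.12}$$

*Step 4: reduction of the degree when $\rho\ge\rho_0$.* Here $\rho_0$ is a large absolute constant. Let $\pi_\zeta(z)=(1-z\zeta)(1-z\bar\zeta)$, let $T$ be the Taylor polynomial of $\pi_\zeta^{-t}$ of degree less than $k$, and put $Q=\pi_\zeta^tT$. Then $Q$ is real, and $Q-1$ contains only powers between $k$ and $k+2t$.

Put $r=k/(k+t)$. The mean square of $\pi_\zeta^{-t}$ on $|z|=r$ is at most $C^t(1-r)^{1-2t}$. By Cauchy–Schwarz, the absolute coefficients of $T$ sum to at most

$$\sqrt k\,r^{-k}C^t(1-r)^{1/2-t}\le(Ck/t)^t,$$

where we used $k\ge t$. Since $|\pi_\zeta(z)|\le Ct\Delta(z)/M$, we obtain $|Q(z)|\le(C\Delta(z)/\rho)^t$ on $\Omega$. By (A.7) and (A.12),

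$$|Qx|_\Omega+|Q\xi^\circ x|_\Omega\le\eta:=(CA/\rho)^t. \tag{A.13}$$

Let $x^{\rm top}$ be the part of $x$ of degrees $n,\dots,d$, and note that $d-n+1\le k/2$. The coefficients $x_j=M^{-1}\sum_zx(z)z^{-j}$ vanish for $d<j<M$. So, for $n\le j\le d$, they are unchanged when $x(z)$ is replaced by $Q(1/z)x(z)$.

Likewise, the sums $\sum_z\xi^\circ(z)x(z)z^i$ vanish for $0\le i<M-d$ by (A.9). For $M-d\le i<N$ they are therefore unchanged by the same replacement. Parseval's identity, (A.8) and (A.13) give

$$|x^{\rm top}|_\Omega\le\eta,\qquad\|H(\xi^\circ)(x-x^{\rm top})\|\le(1+\log M)\eta .$$

For $\rho\ge\rho_0$ we have $\eta\le e^{-2t}\rho^{-t/2}$. Also, $\log\log M=o(t\log(e\rho))$ by assumption. In view of (A.7) and (A.12), the normalized polynomial $x-x^{\rm top}$ has the required properties.

*Step 5: the case $\rho<\rho_0$.* Take instead $\xi^\circ=0$ on $\mathcal W$, and let $x$ be the normalized multiple of $\big(\sum_{j<J}(z/\zeta)^j\big)^{3t}$, with $J=\lfloor n/(3t)\rfloor$. Then $|x(z)|\le(C/\Delta(z))^{3t}$ off $\mathcal W$. By (A.7) and (A.8), both $|x|_{\Omega\setminus\mathcal W}$ and $\|H(\xi^\circ)x\|$ are at most $e^{-t}$ for large $A$. This suffices if $c\le1/\log(e\rho_0)$. $\square$
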